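\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathrm{Pos}}

\begin{document}
\title{Existence of approximate pure feedback Nash equilibria is undecidable in open-loop potential difference games with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An open-loop potential difference game has an open-loop Nash equilibrium that solves a single optimal control problem. We ask what remains of this tractability under feedback information. We study deterministic two-player linear quadratic games with horizon three, a box of initial states and box constraints on all decisions, in which the players share one strictly convex quadratic cost up to linear terms. From each initial state the open-loop equilibrium is unique and solves a convex quadratic program. We translate any existential second-order sentence about the real numbers into such a game. If the sentence is true, the game has an exact pure feedback Nash equilibrium. If it is false, the game has no pure feedback equilibrium even up to a fixed additive error. Conversely, the existence of an equilibrium is always expressed by such a sentence. It follows that no algorithm separates the games with an exact piecewise affine equilibrium from those with no approximate equilibrium, even in a fixed dimension. We also obtain a game with an exact equilibrium but no Borel approximate one. As an illustration, we give a game that has an approximate pure feedback equilibrium if and only if the continuum hypothesis holds.
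\end{abstract}

\section{Introduction}
Dynamic games model agents who steer one system toward different goals, as in energy networks or in traffic. Their solutions depend on what the agents observe \citep{BO}. With open-loop information, a player commits to a sequence of actions. With feedback information, a player responds to the current state, and the response must be optimal at every state, including those reached after a deviation. For unconstrained linear quadratic games, linear feedback equilibria are found from coupled Riccati recursions. Actuators and resources are bounded, however, and a substantial literature seeks existence conditions and algorithms for the constrained case.

Potential games \citep{MS} offer one route. \citet{PR} identify a class of linear quadratic difference games with inequality constraints for which one optimal control problem yields an open-loop Nash equilibrium, and they reduce that problem to a linear complementarity problem. They leave open the existence of potential functions for this class under feedback information. Behind this lies a more basic question: which of these games have a feedback Nash equilibrium, or at least an approximate one?

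We determine how hard this question is. Throughout, strategies are pure, the dynamics are deterministic, and the initial state ranges over a box. We call a two-player linear quadratic game \emph{regular} if its data are rational, its only constraints are boxes, and the players share a strictly convex quadratic cost, apart from linear terms in variables that do not enter the dynamics. Regular games are open-loop potential games with a unique open-loop equilibrium. Approximation refers to an additive error in cost, which we normalize to $1$ by scaling the costs. We prove the following.
\begin{enumerate}
\item Every existential second-order sentence about the real field can be converted into a regular game of horizon three. The game has an exact feedback Nash equilibrium if the sentence is true, and no approximate one if it is false. Conversely, equilibrium existence is always such a sentence (Theorem \ref{thm:main}). Allowing an error therefore does not make the existence problem any easier.
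\item No algorithm separates the regular games with an exact piecewise affine equilibrium from those with no approximate equilibrium. This holds even for a family of horizon-three games that differ in only two matrix entries (Theorem \ref{thm:halt}).
\item One regular game of horizon three has an exact equilibrium, but no approximate equilibrium in Borel strategies (Theorem \ref{thm:borel}). For another, the existence of an approximate equilibrium is equivalent to the continuum hypothesis (Theorem \ref{thm:ch}).
\end{enumerate}

The mechanism is simple. A state may be reachable by a deviation of player 1 from a state $q'$, and also by a deviation of player 2 from a state $q$. Feedback strategies cannot tell which of the two occurred. If the continuation has to reward one of the players, then the actions prescribed at $q$ and $q'$ are incompatible. When a control is saturated, reachability becomes an exact linear inequality between $q$ and $q'$. A tolerance on costs does not relax this inequality, because a control cannot cross its bound.

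Section \ref{sec:model} describes the games. Section \ref{sec:logic} reduces existential sentences to a normal form, and section \ref{sec:game} turns that normal form into a game. Section \ref{sec:ch} treats the continuum hypothesis, and section \ref{sec:end} concludes.

\subsection{Literature review}
Constrained open-loop equilibria are studied by \citet{RZ15}, and in potential games by \citet{Zazo} and \citet{PR}. Feedback potentials are studied by \citet{PMR}. \citet{Hoss} show, for two players and a scalar state, that an exact potential over linear feedback gains forces nearly identical interests. That result restricts one kind of potential, but it does not concern the existence of equilibria.

For constrained games, \citet{RZ17} introduce a constrained feedback information structure and characterize its equilibria through an unconstrained parametric game. Our results concern the standard feedback notion, so they do not conflict with that characterization. \citet{Laine} give trajectory-level conditions for local feedback equilibria, and note that stage equilibria may be absent or non-unique. \citet{Varga} approximate constrained feedback equilibria of differential games by predictive control. Our theorems limit what any method can decide about global equilibria in discrete time.

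Several negative results are known in other models. Exact subgame perfect equilibria can fail to exist in two-stage games with continuous actions \citep{HRR}. Deciding the existence of pure equilibria in finite Markov games is PSPACE-hard \citep{CS}, and equilibrium problems with payoff constraints are undecidable in stochastic games of infinite duration \citep{UW}. Bayesian games can lack measurable equilibria \citep{Simon}, and even measurable approximate equilibria \citep{Hellman}. Independence from the ZFC axioms has been shown for a statement on expected payoffs in zero-sum games \citep{Fey} and for a learning problem \citep{BD}. These results do not cover finite-horizon deterministic linear quadratic games.

Some ingredients of the proof are borrowed. The difficulty of identifying a deviator is familiar from two-agent implementation \citep{MR} and from repeated games \citep{FLM}. Testing an assignment by comparing two answers is the idea behind two-prover proof systems \citep{BFL}. Evaluating a truncation by minimizing a square over a box is used, for example, by \citet{FGHS}. The combinatorial form of the continuum hypothesis is due to \citet{Sier}.

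\subsection{Notation}
We write $I=[0,1]$ and $w^+=\max(w,0)$, and $A^\top$ is the transpose of $A$. The Euclidean norm is $|\cdot|$ and the $\ell_1$ norm is $\|\cdot\|_1$. Vector inequalities are componentwise. A box is a product of compact intervals. For a vector or scalar $y$, the number
\[
\Delta(y)=\sum_h\min(|y_h|,|y_h-1|)
\]
is its $\ell_1$ distance to the set of Boolean vectors. A \emph{rounding} of $y$ is a nearest Boolean vector. A set is \emph{semilinear} if it is a finite Boolean combination of rational half-spaces. A function is \emph{piecewise affine} if its graph is semilinear; it need not be continuous. Projections of Borel sets are called \emph{analytic}, and they are Lebesgue measurable \citep{Jech}.

\section{Dynamic game model}\label{sec:model}
There are two players $i\in\{1,2\}$, and $-i$ denotes the opponent of $i$. The periods are $k=0,\dots,K$, and $K$ is the horizon. As in \citet{PR}, player $i$ has controls $u^i_k\in U^i_k$, for $k<K$, which enter the dynamics, and variables $v^i_k\in V^i_k$, which do not. The state evolves as
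\begin{equation}\label{eq:dyn}
x_{k+1}=A_kx_k+B^1_ku^1_k+B^2_ku^2_k,\qquad x_0\in X_0 .
\end{equation}
Let $X_k$ be the set of states reachable in period $k$ from $X_0$. With $\bu=(u^1,u^2)$ and $\bv=(v^1,v^2)$, player $i$ minimizes the sum of the stage costs
\begin{equation}\label{eq:cost}
g^i_k(x,\bu,\bv)=\tfrac12x^\top Q_kx+p_k^\top x+\tfrac12\bu^\top R_k\bu+\tfrac12\bv^\top D_k\bv+x^\top L_k\bv+(d^i_k)^\top\bv ,
\end{equation}
where the term in $\bu$ is absent for $k=K$. Only the vectors $d^i_k$ depend on the player. Additive constants are ignored. We let the dimensions depend on $k$, and $\bv$ may be absent in some periods; padding with idle coordinates makes the dimensions constant.

\begin{assumption}\label{asm}
\begin{enumerate}
\item All data are rational. The sets $X_0$ and $U^i_k$ are boxes, and the sets $V^i_k$ are unit cubes.
\item The matrices $R_k$ and $\begin{bmatrix}Q_k&L_k\\L_k^\top&D_k\end{bmatrix}$ are symmetric and positive definite.
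\end{enumerate}
\end{assumption}
A game \eqref{eq:dyn}--\eqref{eq:cost} satisfying Assumption \ref{asm} is called \emph{regular}. It meets the potential conditions of \citet[Theorem 4.2]{PR}, and its open-loop theory is elementary.

\begin{lemma}
From each initial state, a regular game has exactly one open-loop Nash equilibrium. It is the minimizer of a strictly convex quadratic function over a box.
\end{lemma}
\begin{proof}
Let $d_k$ be the vector whose $v^i$-block is the $v^i$-block of $d^i_k$, for $i=1,2$. Let $J$ be the total cost with $d_k$ in place of $d^i_k$. It is strictly convex in the decisions, and it differs from the cost of player $i$ only by terms in $v^{-i}$. So the open-loop equilibria are the points that minimize $J$ in each player's decisions separately. For a differentiable convex function on a product of boxes, these are the global minimizers.
\end{proof}

A \emph{feedback profile} consists of arbitrary maps $\gamma^i_k:X_k\to U^i_k$ and $\nu^i_k:X_k\to V^i_k$. Let $W^i_k(x)$ be the cost of player $i$ from period $k$ onward, when the profile is followed from $x\in X_k$.

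\begin{definition}[Feedback Nash equilibrium]\label{def:fne}
Let $\varepsilon\ge0$. A feedback profile is an \emph{$\varepsilon$-feedback Nash equilibrium} ($\varepsilon$-FNE) if, for all $i$, $k$, $x\in X_k$, $u^i\in U^i_k$ and $v^i\in V^i_k$,
\begin{equation}\label{eq:fne}
W^i_k(x)\le g^i_k\big(x,(u^i,\gamma^{-i}_k(x)),(v^i,\nu^{-i}_k(x))\big)+W^i_{k+1}\big(A_kx+B^i_ku^i+B^{-i}_k\gamma^{-i}_k(x)\big)+\varepsilon .
\end{equation}
For $k=K$ the controls and the term $W^i_{k+1}$ are omitted. An \emph{exact FNE} is a $0$-FNE.
\end{definition}

\begin{remark}
For $\varepsilon=0$ this is the usual dynamic programming definition \citep{BO}. For $\varepsilon>0$ it tests only one-period deviations. Our non-existence statements therefore also hold for the stronger notion in which no change of strategy gains more than $\varepsilon$ in any subgame. If $d^1_k=d^2_k$ for all $k$, the game is a team problem, and dynamic programming gives an exact FNE.
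\end{remark}

\section{Existential sentences and monotone systems}\label{sec:logic}
An \emph{existential sentence} has the form $\exists S_1\cdots\exists S_l\,\chi$. Here the $S_j$ range over arbitrary relations on $\R$ of fixed arities, and $\chi$ is a first-order sentence in $+,\cdot,<,0,1$ and the $S_j$. Functions can be quantified through their graphs. We simplify such sentences in two steps.

\subsection{Guarded systems}
\begin{definition}
A \emph{guarded system} has finitely many unknown relations $S_1,S_2,\dots$ on $I$, subject to the following requirements.
\begin{enumerate}
\item One \emph{demand}: for every tuple $z$ there is a tuple $\zeta$ with $S_1(z,\zeta)$.
\item Finitely many \emph{rules} $[\Pi]\ \Phi$ in a tuple of variables $w$. The \emph{guard} $\Pi$ is a finite, possibly empty, list of weak rational linear inequalities in $w$. The formula $\Phi$ is a Boolean combination of atoms $S_j(w_\alpha)$, where $w_\alpha$ is a tuple of coordinates of $w$. The rule requires $\Phi$ to hold whenever $w$ satisfies $\Pi$.
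\end{enumerate}
All variables range over $I$.
\end{definition}
We will often use a unary relation $\Pos$ with the rules
\begin{equation}\label{eq:pos}
[w\ge\tfrac12]\ \ \Pos(w),\qquad\qquad[w'=2w]\ \ \Pos(w')\Rightarrow\Pos(w).
\end{equation}
They force $\Pos\supseteq(0,1]$, and they are satisfied by $\Pos=(0,1]$.

\begin{lemma}\label{lem:guarded}
From an existential sentence one can compute a guarded system that has a solution if and only if the sentence is true.
\end{lemma}
\begin{proof}
Introduce variables for terms, so that relation symbols are applied only to variables. Transport the sentence to $(0,1)$ by the bijection $w\mapsto\frac1{1-w}-\frac1w$ onto $\R$, and clear denominators. The result is a sentence over $I$ whose arithmetic atoms are polynomial equations and inequalities.

These atoms are linear in their monomials, and the monomials are obtained by repeated multiplication within $I$. Multiplication is the only function $M:I^2\to I$ such that $M(w,1)=w$ and
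\[
M(w,w'+w'')=M(w,w')+M(w,w'')\quad\text{whenever }w'+w''\le1 .
\]
Indeed, a nonnegative additive function is monotone, and hence linear. We quantify the graph of $M$ existentially and impose these axioms. All arithmetic atoms are now linear.

Next we pass to Skolem normal form. Introduce a relation for each subformula, and state that it is obtained from the relations of the immediate subformulas by the appropriate connective or quantifier. Each such statement has the form $\forall\exists$, and so does their conjunction. The sentence becomes $\exists\vec S\,\forall z\,\exists\zeta\,\chi_0(z,\zeta)$, with $\chi_0$ quantifier-free.

Each linear atom of $\chi_0$ is a Boolean combination of conditions $\ell(w)>0$, with $\ell$ affine. Replace each such condition by a new relation $S_\ell(w)$, and add \eqref{eq:pos} together with the rules
\[
[\ell(w)\le0]\ \ \neg S_\ell(w),\qquad\qquad[\ell(w)\ge w_0]\ \ \Pos(w_0)\Rightarrow S_\ell(w),
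\]
where $w_0$ is a new scalar variable. These rules can be satisfied, and they force $S_\ell=\{\ell>0\}$. Finally, place the demand on a new relation $S_1$, and add the rule $S_1(z,\zeta)\Rightarrow\chi_0(z,\zeta)$ with an empty guard.
\end{proof}

\subsection{Monotone systems}
The second step removes the guards and evaluates all unknowns at the same point.

\begin{definition}
A \emph{monotone system} is given by a unit cube $\Xi$ of points $\xi=(z,a)$, finitely many rational linear maps $\varphi_j$ on $\Xi$, a nonempty set of \emph{demanded} indices $j$, and finitely many \emph{clauses}. The maps may be vector valued. A clause is a set of at least two \emph{literals} of the form $+j$ or $-j$. Given sets $E_j\subseteq\Xi$, the literal $+j$ is true at $\xi$ if $\xi\in E_j$, and $-j$ is true at $\xi$ otherwise. The sets form a solution if
\begin{itemize}
\item[(M)] $\xi\in E_j$ and $\varphi_j(\xi')\le\varphi_j(\xi)$ imply $\xi'\in E_j$;
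\item[(C)] at every $\xi$, every clause contains a true literal;
\item[(D)] for every demanded $j$ and every $z$, there is $a$ with $(z,a)\in E_j$.
\end{itemize}
\end{definition}
With two or more sets, any pointwise Boolean condition can be written in the form (C): use one clause to exclude each forbidden vector of truth values. Also, if $\varphi_j=(\varphi,-\varphi)$, then (M) says exactly that membership in $E_j$ depends only on $\varphi(\xi)$.

\begin{lemma}\label{lem:monotone}
From a guarded system one can compute a monotone system that is solvable if and only if the guarded system is. A semilinear solution of the guarded system yields a semilinear solution of the monotone system. An analytic solution of the monotone system yields an analytic solution of the guarded system.
\end{lemma}
\begin{proof}
Let all rules use one tuple $w$. Give each relation $S_j$ its own tuple $\theta_j$ of new coordinates, with $\theta_1=(z,\zeta)$. Add one more coordinate $o$, and let $a=(\zeta,w,\theta_2,\theta_3,\dots,o)$.

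Consider the guards of the rules, together with a further guard $\theta_j=w_\alpha$ for each atom $S_j(w_\alpha)$. Every inequality in these guards is of one of three kinds: $\ell(a)\le c$ with $\ell$ linear and independent of $o$, or $w_h\le z_l$, or $z_l\le w_h$. Introduce the following auxiliary sets, with one set for each inequality.
\begin{center}
\begin{tabular}{llll}
set & map $\varphi$ & requirement & intended value\\\hline
$E_{\rm zero}$ & $a$ & demanded & $\{a=0\}$\\
$E_{\rm one}$ & $-o$ & demanded & $\{o=1\}$\\
for $\ell(a)\le c$ & $\ell(a)-co$ & contains $E_{\rm zero}$ & $\{\varphi\le0\}$\\
for $w_h\le z_l$ & $w_h-z_l$ & demanded & $\{\varphi\le0\}$\\
for $z_l\le w_h$ & $z_l-w_h$ & demanded & $\{\varphi\le0\}$
\end{tabular}
\end{center}
The intended values satisfy (M) and the listed requirements. Conversely, in any solution each auxiliary set contains its intended value. For the first two rows, this follows from (M) and nonemptiness. A set in the third row contains a point with $a=0$, where $\varphi=0$. A set in the last two rows contains a point with $z_l=0$, respectively $z_l=1$, where $\varphi\ge0$. In these three cases (M) again gives the inclusion.

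For each relation $S_j$, introduce a set $E_{S_j}$ that depends only on $\theta_j$, and let $E_{S_1}$ be demanded. For each atom $S_j(w_\alpha)$, introduce a set $E_{j,\alpha}$ that depends only on $w_\alpha$. Call a guard \emph{active} at $\xi$ if $\xi$ lies in $E_{\rm one}$ and in the sets of all its inequalities. We impose two kinds of pointwise conditions:
\begin{enumerate}
\item where the guard $\theta_j=w_\alpha$ is active, $E_{S_j}$ and $E_{j,\alpha}$ agree;
\item where the guard of a rule $[\Pi]\ \Phi$ is active, $\Phi$ holds with each atom $S_j(w_\alpha)$ read as membership in $E_{j,\alpha}$.
\end{enumerate}
A solution of the guarded system, together with the intended values, solves this monotone system.

Conversely, take a solution of the monotone system, and let $S_j$ be the projection of $E_{S_j}$ to the coordinates $\theta_j$. A guard is active at every point that satisfies it and has $o=1$. Given $w$ and an atom, choose such a point with $\theta_j=w_\alpha$. The first condition shows that $E_{j,\alpha}$ records the truth value of $S_j(w_\alpha)$. The second condition then gives the rules, and (D) for $E_{S_1}$ gives the demand. The first translation preserves semilinearity, and the second preserves analyticity.
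\end{proof}

\section{Linear quadratic game associated with a monotone system}\label{sec:game}
Fix a monotone system, and let $\varphi=(\varphi_j)_j$ be the stacked map. A \emph{task} is a pair $(C,C^*)$ of sets of literals. Each clause $C$ gives the task $(C,C)$, and each demanded $j$ gives the task $(\{+j,-j\},\{+j\})$. Conditions (C) and (D) together are equivalent to the following, for every task:
\begin{itemize}
\item[(T1)] at every $\xi$, some literal of $C$ is true;
\item[(T2)] for every $z$ there is $a$ such that some literal of $C^*$ is true at $(z,a)$.
\end{itemize}
The game has $K=3$. The initial state specifies $z$ and a task. In period 0, player 2 chooses $a$, and each player sets a coin. In period 1, each player announces a literal. In period 2, the players coordinate on one of two positions of a switch. In period 3, the variables $\bv$ produce the payments.

\subsection{Construction of the game}
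\paragraph{Claims.} Fix $r\ge3$ and a map from $\{0,1\}^{r-2}$ onto the set of tasks. A \emph{claim} is a Boolean vector $t=(b,e,f)\in\{0,1\}^m$ with the following three parts.
\begin{itemize}
\item The \emph{header} $b\in\{0,1\}^r$ consists of the name of a task $(C,C^*)$ and two coins.
\item The part $e$ is a fixed-length binary code for a literal of $C$ and a flag. The flag may be raised only if the literal belongs to $C^*$.
\item The part $f$ has one block $f_j$ for each $j$, of the same dimension as $\varphi_j$. This block is all zeros if the literal is $+j$, and all ones otherwise.
\end{itemize}
An ordered pair of claims $(t^1,t^2)$ \emph{clashes} if, for some $j$, the literal of $t^1$ is $+j$ and that of $t^2$ is $-j$. Every $C$ has at least two literals. Hence, for every header and every claim of the opponent, a player has a claim with that header that causes no clash.

Put $\omega^1(t)=\omega^2(t)=0$ if $t$ is flagged. Otherwise let $(\omega^1(t),\omega^2(t))$ be $(10,20)$ if the two coins agree, and $(20,10)$ if they differ. Let $\mu=1000$ and $H=5\mu r$. For $t^1,t^2\in\{0,1\}^m$ and $s\in\{0,1\}$, define
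\begin{equation}\label{eq:table}
F^i(t^1,t^2,s)=\begin{cases}
H&\text{if $t^i$ is not a claim},\\
0&\text{if $t^i$ is a claim and $t^{-i}$ is not},\\
\omega^i(t^i)+s&\text{if $t^1=t^2$ is a claim},\\
(-1)^{i+s}H&\text{if $(t^1,t^2)$ is a clashing pair of claims},\\
30&\text{otherwise.}
\end{cases}
\end{equation}
Thus a clash costs one player $H$ and pays the other $H$. The fined player is player 1 if $s=1$, and player 2 if $s=0$.

We extend $F^i$ to real arguments. The linear form with coefficients $1,2,\dots,2^{2m}$ maps the Boolean triples $(t^1,t^2,s)$ to distinct integers. Compose it with a continuous piecewise affine function of one variable that is bounded by $H$ and takes the value \eqref{eq:table} within $\frac14$ of the corresponding integer. With $\rho=2^{-2m-3}$, the extension satisfies $|F^i|\le H$ and
\begin{equation}\label{eq:flat}
F^i(y^1,y^2,s)=F^i(t^1,t^2,s)\quad\text{if }\|y^1-t^1\|_1\le\rho,\ \|y^2-t^2\|_1\le\rho,\ s\in\{0,1\}.
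\end{equation}
Choose an integer $\Lambda\ge5H/\rho$ such that both $F^i$ are $\Lambda/2$-Lipschitz in their last argument. Multiplying $\varphi$ by a positive number does not affect (M), so we may assume
\begin{equation}\label{eq:small}
\Lambda\|\varphi(\xi)\|_1\le\tfrac14\qquad\text{for all }\xi\in\Xi .
\end{equation}

\paragraph{Dynamics.} The initial state $x_0=(z,\tau)$ ranges over a unit cube, with $\tau\in I^{r-2}$. In period 0, player 1 chooses $c^1\in I$, and player 2 chooses $(a,c^2)$ in a unit cube. The next state is
\[
x_1=(\xi,\beta),\qquad\xi=(z,a),\qquad\beta=(\tau,c^1,c^2),
\]
so that $X_1=\Xi\times I^r$. In period 1, the players choose $u^1,u^2\in\R^m$, split into three parts like a claim. The next state is $x_2=y=(y^1,y^2)$, where
\begin{equation}\label{eq:announce}
y^1=(\beta,0,\varphi(\xi))+u^1,\qquad y^2=(\beta,0,0)+u^2 .
\end{equation}
Every coordinate of these controls ranges over $[-2,2]$, except that \emph{the $f$-part of $u^1$ ranges over $[0,2]$}. In period 2, player $i$ chooses $\sigma^i\in I$, and $x_3=(y^1,y^2,\sigma^1,\sigma^2)$. These dynamics are linear, and all coordinates of states and controls lie in $[-3,3]$.

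\paragraph{Costs.} We want player $i$ to face the terminal cost
\[
G^i(x_3)=\Lambda\Delta(y^i)+F^i(y^1,y^2,\sigma^1)+\Lambda\big(2\Delta(\sigma^i)+|\sigma^1-\sigma^2|\big).
\]
This is a sum of continuous piecewise affine functions, each depending on a single linear form. Hence $G^i=\sum_h\kappa^i_h\ell_h^+$, for rational numbers $\kappa^i_h$ and finitely many rational affine functions $\ell_h$ common to both players. We scale them so that $|\ell_h|\le1$ when all coordinates lie in $[-3,3]$. In period 3, each player $i$ has one variable $v^i_h\in I$ for each $h$. Writing $u^i_b$ for the header part of the period-1 control, we set
\begin{equation}\label{eq:stage}
\begin{aligned}
g^i_k&=\delta\big(|x_k|^2+|\bu_k|^2\big),\qquad k=0,2,\\
g^i_1&=\delta\big(|x_1|^2+|\bu_1|^2\big)+\mu\big(|u^1_b|^2+|u^2_b|^2\big),\\
g^i_3&=\delta\Big(|x_3|^2+\sum_h\big(v^1_h-\ell_h(x_3)\big)^2+\sum_h\big(v^2_h-\ell_h(x_3)\big)^2\Big)+\sum_h\kappa^i_hv^{-i}_h .
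\end{aligned}
\end{equation}
For every rational $\delta>0$ this is a regular game.

Let $\eta=10^{-3}$. Choose $\delta$ so small that, whenever all coordinates lie in $[-3,3]$, two conditions hold. First, the terms carrying the factor $\delta$ sum to at most $\eta$ over all periods. Second, after substituting $v^i_h=\ell_h(x_3)^+$, their sum is $1$-Lipschitz in each $\sigma^i$. Finally, choose a rational $\varepsilon_0\in(0,\eta]$ with $\sqrt{\varepsilon_0/\delta}\,\sum_h|\kappa^i_h|\le\eta$ for $i=1,2$. All these choices are effective.

\subsection{Structure of feedback equilibria}
Given a state $(\xi,\beta)\in X_1$ and a function $s:X_2\to\{0,1\}$, define the \emph{reduced cost}
\[
\Gamma^i(y)=\mu|y^i_b-\beta|^2+\Lambda\Delta(y^i)+F^i(y^1,y^2,s(y)).
\]
We say that strategies for periods 2 and 3 \emph{implement} $s$ if the following holds for every state in $X_1$ and all period-1 controls. If the controls lead to $y$, then the cost of player $i$ from period 1 onward is within $\frac1{20}$ of
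\[
\Gamma^i(y)+\mu|y^{-i}_b-\beta|^2 .
\]
The second term does not depend on the control of player $i$.

\begin{lemma}\label{lem:switch}
Every $\varepsilon_0$-FNE implements some $s$. Conversely, for every $s$, the strategies $\sigma^1=\sigma^2=s(y)$ and $v^i_h=\ell_h(x_3)^+$ implement $s$, and they satisfy \eqref{eq:fne} with $\varepsilon=0$ in periods 2 and 3.
\end{lemma}
\begin{proof}
In period 3 the optimal value of $v^i_h$ is $\ell_h^+$, and another value loses at least $\delta(v^i_h-\ell_h^+)^2$. In an $\varepsilon_0$-FNE, the term $\sum_h\kappa^i_hv^{-i}_h$ is therefore within $\eta$ of $G^i$ at every state. So no deviation from the prescribed $(\sigma^1,\sigma^2)$ lowers $G^i$ by more than $\varepsilon_0+3\eta\le4\eta$.

Rounding $\sigma^i$ lowers $G^i$ by at least $(2\Lambda-\Lambda-\Lambda/2)\Delta(\sigma^i)$. Hence $\Lambda\Delta(\sigma^i)\le8\eta$. If the two roundings differed, player 2 could lower $G^2$ by at least $\Lambda-24\eta$ by moving to the rounding of $\sigma^1$. So there is a common rounding $s(y)$, and
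\[
\big|G^i-\Lambda\Delta(y^i)-F^i(y^1,y^2,s(y))\big|\le4\eta+16\eta+16\eta .
\]
With the error in $\bv$ and the $\delta$-terms, the total error is at most $38\eta<\frac1{20}$.

For the converse, the stated $\bv$ is optimal and produces $G^i$ exactly, so $s$ is implemented. Moving $\sigma^i$ a distance $\lambda$ from $s(y)$ adds at least $\Lambda\lambda$ to the last term of $G^i$. It saves at most $(\Lambda/2+1)\lambda$ on all other terms, so it is not profitable.
\end{proof}

Two estimates will be used repeatedly. Put $\pi(\beta)=\min_{b\in\{0,1\}^r}\mu|b-\beta|^2$. If $b$ is the header part of a rounding of $y^i$, then $|y^i_b-\beta|$ and $|b-\beta|$ are bounded by $2$ and $1$ in each coordinate. Therefore
\begin{equation}\label{eq:round}
\big|\mu|y^i_b-\beta|^2-\mu|b-\beta|^2\big|\le3\mu\Delta(y^i)\le\tfrac{\Lambda}{100}\Delta(y^i),
\end{equation}
and consequently
\begin{equation}\label{eq:lower}
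\Gamma^i(y)\ge\mu|b-\beta|^2+\tfrac\Lambda2\Delta(y^i)+F^i(y^1,y^2,s(y)).
\end{equation}
Next, for a claim $t$ with header $b$, let $t[\xi]$ be $t$ with its zero block $f_j$, if it has one, replaced by $\varphi_j(\xi)$. By \eqref{eq:announce} and \eqref{eq:small}, either player can achieve $y^i=t[\xi]$ at the state $(\xi,\beta)$. We call this \emph{announcing} $t$. The point $t[\xi]$ is within $\rho$ of $t$, and announcing $t$ gives
\begin{equation}\label{eq:upper}
\Gamma^i(y)\le\mu|b-\beta|^2+\tfrac14+F^i(y^1,y^2,s(y)).
\end{equation}

\begin{lemma}\label{lem:claim}
Consider an $\varepsilon_0$-FNE and a state $q=(\xi,\beta)\in X_1$. Let $y(q)$ be the next state under the prescribed controls. There is a claim $t(q)$, with header $b$, such that for both players
\begin{gather}
\Lambda\|y^i(q)-t(q)\|_1\le3,\qquad\Gamma^i(y(q))\ge0,\label{eq:near}\\
\mu|b-\beta|^2\le\pi(\beta)+31,\qquad\big|W^i_1(q)-2\mu|b-\beta|^2-\omega^i(t(q))\big|\le2.\label{eq:value}
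\end{gather}
\end{lemma}
\begin{proof}
Write $y=y(q)$. By Lemma \ref{lem:switch}, no deviation of player $i$ lowers $\Gamma^i$ by more than $\frac1{10}+\varepsilon_0<\frac14$.

Compare $y^i$ with the announcement of a claim whose header is a rounding of $\beta$. By \eqref{eq:lower} and \eqref{eq:upper}, we get $\frac\Lambda2\Delta(y^i)\le2H+\frac12$. So each $y^i$ is within $\rho$ of its rounding $t^i$. Hence \eqref{eq:flat} applies at $y$, and also after any unilateral announcement. Let $b^i$ be the header part of $t^i$.

Player $i$ can announce a claim whose header is a rounding of $\beta$ and which causes no clash. The resulting value of $F^i$ is at most $30$. Thus
\[
\mu|b^i-\beta|^2+F^i(t^1,t^2,s(y))\le\Gamma^i(y)\le\pi(\beta)+31,\qquad i=1,2.
\]
In particular $F^i<H$ for both players. So $t^1$ and $t^2$ are claims, and they do not clash. Then $F^i\ge0$, which gives $\mu|b^i-\beta|^2\le\pi(\beta)+31$.

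Suppose that $t^1\ne t^2$, and choose $i$ with $|b^i-\beta|\ge|b^{-i}-\beta|$. Announcing $t^{-i}$ lowers $F^i$ from $30$ to at most $21$. It therefore lowers $\Gamma^i$ by more than $8$, which is impossible. Hence $t^1=t^2$, and we call this claim $t(q)$. Comparing $y^i$ with the announcement of $t(q)$ itself gives
\[
\tfrac\Lambda2\Delta(y^i)\le\Gamma^i(y)-\mu|b-\beta|^2-\omega^i(t(q))\le\tfrac32 .
\]
This proves \eqref{eq:near}. The estimate for $W^i_1$ follows from this display, from \eqref{eq:round} for the opponent, and from Lemma \ref{lem:switch}.
\end{proof}

\begin{lemma}\label{lem:sound}
If the game has an $\varepsilon_0$-FNE, then the monotone system has a solution. If the equilibrium is Borel, the solution can be taken analytic.
\end{lemma}
\begin{proof}
Let $E_j$ consist of all $\xi'\in\Xi$ for which there is a state $q=(\xi,\beta)$ such that $t(q)$ has the literal $+j$ and $\varphi_j(\xi')\le\varphi_j(\xi)$. These sets satisfy (M), and they are analytic when the strategies are Borel.

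\emph{The literal of $t(\xi,\beta)$ is always true at $\xi$.} For a positive literal this holds by definition. If it fails for a negative literal, there are states $q=(\xi,\beta)$ and $q'=(\xi',\beta')$ with literals $+j$ and $-j$, and with $\varphi_j(\xi')\le\varphi_j(\xi)$. Consider the point
\[
y^*=\big(y^1(q),\,y^2(q')\big).
\]
Player 2 can reach $y^*$ by deviating at $q$, because $y^2(q')$ is within $\rho$ of a Boolean vector. Player 1 can reach $y^*$ by deviating at $q'$. The only constraint that needs checking is the lower bound on block $j$ of the $f$-part, since the other $f$-blocks are close to $1$. The control prescribed at $q$ is nonnegative in that block, so
\[
y^1(q)_{f_j}\ \ge\ \varphi_j(\xi)\ \ge\ \varphi_j(\xi'),
\]
and the control needed at $q'$ is admissible.

The claims $t(q)$ and $t(q')$ clash. Hence, whatever the value of $s(y^*)$, some player $i$ has $F^i=-H$ at $y^*$. By \eqref{eq:near}, this player's deviation to $y^*$ has reduced cost at most $4\mu r+3-H<-1$, whereas the prescribed control has nonnegative reduced cost. This is a contradiction.

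\emph{Condition (T1).} If a coordinate of $\beta$ is within $\frac14$ of $0$ or $1$, the header of $t(\xi,\beta)$ rounds it correctly. Otherwise $\mu|b-\beta|^2\ge\pi(\beta)+\mu/2$, contrary to \eqref{eq:value}. So when $\tau$ is Boolean, the claim belongs to the task named by $\tau$. Its literal is true, and this gives (T1).

\emph{Condition (T2).} Fix $x_0=(z,\tau)$ with $\tau$ Boolean. It suffices to find a flagged claim at some period-1 state reachable from $x_0$. Suppose there is none. Then $\omega^i\in\{10,20\}$ at all these states.

Consider the controls prescribed at $x_0$. If $\Delta(c^i)>\frac14$, rounding $c^i$ lowers $2\pi(\beta)$ by more than $125$. By \eqref{eq:value}, it lowers $W^i_1$ by more than $125-62-10-4=49$. The period-0 cost is at most $\eta$, so this contradicts \eqref{eq:fne}. Hence both coins are within $\frac14$ of Boolean values, and the header is the rounding of $\beta$.

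Now let the player with $\omega^i=20$ set $c^i$ to the opposite Boolean value. The new header is again the rounding of the new $\beta$. The value of $\pi(\beta)$ does not increase, and $\omega^i$ becomes $10$. By \eqref{eq:value}, $W^i_1$ falls by at least $6$. This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:complete}
If the monotone system has a solution, then the game has an exact FNE. If the solution is semilinear, the equilibrium can be taken piecewise affine.
\end{lemma}
\begin{proof}
Throughout, we round $\frac12$ down.

\emph{Strategies.} At $x_0=(z,\tau)$, take the task $(C,C^*)$ named by the rounding of $\tau$. Prescribe $c^1=c^2=0$ and a value of $a$ given by (T2). Call the resulting period-1 state \emph{designated}. Exactly one designated state is reachable from each $x_0$.

At $q=(\xi,\beta)$, both players announce the same claim $t(q)$. Its header is the rounding of $\beta$, and its literal is true at $\xi$. At a designated state, the literal belongs to $C^*$ and the flag is raised. At every other state, the literal is given by (T1) and the flag is not raised. Write $y(q)$ for the resulting state.

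Set $s(y)=0$ in the following two cases, and $s(y)=1$ otherwise:
\begin{enumerate}
\item $y^1=y^2$;
\item $y^1$ and $y^2$ are within $\rho$ of a clashing pair of claims, and $y^1=y^1(q)$ for some $q\in X_1$ from which player 2 can reach $y$.
\end{enumerate}
In periods 2 and 3, use the strategies of Lemma \ref{lem:switch}. It remains to check periods 1 and 0.

\emph{Period 1.} We first show that a player who deviates into a clash is fined. For player 2 this holds by the definition of $s$. Suppose that player 1 deviates at $q'=(\xi',\beta')$ to a point $y$ within $\rho$ of claims with literals $+j$ and $-j$, and that $s(y)=0$. Then $y^1=y^1(q)$ for some $q=(\xi,\beta)$. So $\xi\in E_j$, and block $j$ of the $f$-part of $y^1$ equals $\varphi_j(\xi)$. The deviation is admissible, so $\varphi_j(\xi)\ge\varphi_j(\xi')$, and (M) gives $\xi'\in E_j$. But the literal $-j$ announced by player 2 is true at $\xi'$. This contradiction shows that $s(y)=1$, so player 1 is fined.

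By \eqref{eq:upper}, the prescribed controls at $q$ give $\Gamma^i\le\pi(\beta)+\omega^i(t(q))+\frac14$. We claim that every deviation gives
\[
\Gamma^i\ge\pi(\beta)+\omega^i(t(q))+1 .
\]
If $\Delta(y^i)>\rho$, this follows from \eqref{eq:lower} and $\Lambda\rho/2-H\ge H$. Otherwise \eqref{eq:flat} applies. If $y^i$ rounds to $t(q)$, then $y^1\ne y^2$ and there is no clash, so $F^i=\omega^i(t(q))+1$. In all other cases $F^i$ equals $30$ or $H$. So \eqref{eq:lower} proves the claim. The margin $\frac34$ exceeds twice the error $\frac1{20}$ of Lemma \ref{lem:switch}, and no deviation is profitable.

\emph{Period 0.} At every $q\in X_1$, the value $W^i_1(q)$ is within $1$ of $2\pi(\beta)+\omega^i(t(q))$. A deviation in period 0 leads to a state that is not designated. It raises $\omega^i$ from $0$ to at least $10$, and it cannot lower $\pi(\beta)$. It saves at most $\eta$ in period 0, so it is not profitable.

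\emph{Piecewise affine strategies.} Semilinear sets are closed under Boolean operations and projections, and every semilinear relation has a piecewise affine selection on its domain \citep{vdD}. So if the $E_j$ are semilinear, $a$ can be chosen as a piecewise affine function of $x_0$. Choose literals by a fixed order of priority. Every set used above is then semilinear, and all strategies are piecewise affine.
\end{proof}

\subsection{Existence of feedback Nash equilibria}
From now on, the costs \eqref{eq:stage} are multiplied by $1/\varepsilon_0$, so that Lemma \ref{lem:sound} applies to every $1$-FNE.

\begin{theorem}\label{thm:main}
From an existential sentence $\psi$ one can compute a regular game with $K=3$ such that
\begin{enumerate}
\item if $\psi$ is true, the game has an exact FNE;
\item if $\psi$ is false, the game has no $1$-FNE.
\end{enumerate}
Conversely, from a regular game of any horizon and a rational $\varepsilon\ge0$, one can compute an existential sentence that is true if and only if the game has an $\varepsilon$-FNE.
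\end{theorem}
\begin{proof}
Lemmas \ref{lem:guarded} and \ref{lem:monotone} give a monotone system that is solvable exactly when $\psi$ is true. Apply Lemmas \ref{lem:sound} and \ref{lem:complete} to its game.

For the converse, quantify existentially over the graphs of the maps $\gamma^i_k$ and $\nu^i_k$. The sets $X_k$ are first-order definable. Since the horizon is finite, the functions $W^i_k$ are first-order definable from these graphs. So \eqref{eq:fne} is a first-order condition.
\end{proof}

\begin{remark}\label{rem:robust}
The reduction does not depend on exact values of the costs. Change each of the four stage costs by any function bounded by $\frac1{16}$ on the admissible set. Each side of \eqref{eq:fne} then changes by at most $\frac14$. So the perturbed game has a $\frac12$-FNE if and only if $\psi$ is true.
\end{remark}

\begin{remark}
A single initial state suffices at the price of one more period. Prefix a period in which player 1 moves the state from $0$ to any point of $X_0$, at a quadratic cost. If $\psi$ is false, there is still no $1$-FNE. If $\psi$ is true, an $\varepsilon$-optimal first move gives an $\varepsilon$-FNE for every $\varepsilon>0$.
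\end{remark}

The next theorem shows that the difficulty is not caused by admitting irregular strategies.

\begin{theorem}\label{thm:halt}
There is a computable sequence of regular games $\mathcal G_n$ with $K=3$, differing only in two entries of $A_1$, and an undecidable set $\mathcal H\subset\mathbb N$ with the following properties. For $n\in\mathcal H$, the game $\mathcal G_n$ has an exact piecewise affine FNE. For $n\notin\mathcal H$, it has no $1$-FNE.
\end{theorem}
\begin{proof}
There is a deterministic two-counter machine for which the set $\mathcal H$ of those $n$ such that it halts from the counters $(n,0)$ is undecidable \citep{Minsky}. Store a counter value $l$ as $2^{-l}$, so that the two counters form a point $w\in I^2$. Each transition, from a control state $\alpha$ to a control state $\alpha'$, leaves one counter unchanged. On the other counter it acts by $w_h'=w_h/2$ (increment), $w_h'=2w_h$ (decrement), or $w_h=w_h'=1$ (zero test). Let $\Pi$ denote these linear conditions.

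Consider the guarded system with a scalar $\zeta$ in its demand, one relation $T_\alpha$ for each control state, and the rules
\begin{align*}
&[\zeta=0]&&\neg S_1(z,\zeta),\\
&[w=(2^{-n},1),\ \lambda=1]&&S_1(z,\zeta)\Rightarrow T_{\rm start}(w,\zeta,\lambda),\\
&[\Pi,\ \lambda'=\lambda-\zeta]&&T_\alpha(w,\zeta,\lambda)\Rightarrow T_{\alpha'}(w',\zeta,\lambda')\quad\text{for each transition},\\
&[\lambda\le\zeta]&&\neg T_\alpha(w,\zeta,\lambda)\quad\text{for each non-halting }\alpha .
\end{align*}
Suppose the machine halts after $N$ steps. Put $\zeta=1/(N+1)$ and $S_1=I\times\{\zeta\}$. Let the relations $T_\alpha$ list the configurations of the run, with $\lambda=1-l\zeta$ at step $l$. This is a semilinear solution.

Suppose the machine does not halt and a solution exists. The demand and the first rule supply some $\zeta>0$. By induction, the configuration at step $l$ is listed with $\lambda=1-l\zeta$, and $\lambda>\zeta$. This cannot hold for all $l$.

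Now apply Lemmas \ref{lem:monotone}, \ref{lem:sound} and \ref{lem:complete}. The monotone systems differ only in two coefficients $\pm2^{-n}$ of $\varphi$, so one scaling achieves \eqref{eq:small} for all $n$. The coefficients of $\varphi$ enter the game only through $A_1$.
\end{proof}

\begin{remark}
Solvability of a finite system of rational polynomial equations and inequalities is decidable, by Tarski's theorem. Hence no algorithm can associate such a system with every regular game so that the system is solvable whenever an exact FNE exists, and only when a $1$-FNE exists. This covers linear complementarity problems of any size.
\end{remark}

\begin{remark}
By analogy with \citet[Definition 3.1]{PR}, call stage costs $P_k$ a \emph{feedback potential} if the associated optimal control problem has an optimal feedback law and every such law is an exact FNE. Any exact FNE yields the feedback potential $P_k=|\bu-\gamma_k(x)|^2+|\bv-\nu_k(x)|^2$. So $\mathcal G_n$ has a piecewise quadratic feedback potential if $n\in\mathcal H$, and no feedback potential otherwise. The existence of a feedback potential in this sense is therefore undecidable. These potentials may be discontinuous, and we make no such claim about smooth potentials.
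\end{remark}

\begin{theorem}\label{thm:borel}
There is a regular game with $K=3$ that has an exact FNE but no $1$-FNE in Borel strategies.
\end{theorem}
\begin{proof}
Take the guarded system with an unconstrained $S_1$, the rules \eqref{eq:pos}, and the rules
\[
[w'=2w]\ \ \Pos(w)\Rightarrow\big(S(w)\Leftrightarrow\neg S(w')\big),\qquad\qquad[w'=3w]\ \ S(w)\Leftrightarrow S(w').
\]
We use a Vitali-type argument. Choose a representative $w_0$ of each coset of the group $\{2^h3^l:h,l\in\mathbb Z\}$ in $(0,\infty)$. The points $2^h3^lw_0\le1$ with $h$ even form a set $S$ that gives a solution. So the game has an exact FNE.

A Borel $1$-FNE would give a solution in which $S$ is analytic, and hence Lebesgue measurable. Extend $S\cap(0,1]$ to $(0,\infty)$ by invariance under multiplication by $3$, and take logarithms. The resulting measurable set has the rationally independent periods $\log3$ and $\log4$. So either the set or its complement is null. But translation by $\log2$ maps the set onto its complement, which is a contradiction.
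\end{proof}

\section{Illustration: a game for the continuum hypothesis}\label{sec:ch}
The continuum hypothesis (CH) states that $I$ has cardinality $\aleph_1$. If ZFC is consistent, it neither proves nor refutes CH, by the theorems of G\"odel and Cohen \citep{Jech}.

Consider the guarded system with ternary relations $S_1$ and $S$, the demand
\[
\forall(z_1,z_2)\ \exists\zeta\ \ S_1(z_1,z_2,\zeta),
\]
the rules \eqref{eq:pos}, and the three rules
\begin{align}
&[\ ]&&S_1(z_1,z_2,\zeta)\Rightarrow\big(S(z_1,z_2,\zeta)\vee S(z_2,z_1,\zeta)\big),\label{eq:ch1}\\
&[\zeta=0]&&\neg S(z,w,\zeta),\label{eq:ch2}\\
&[w'=w+\lambda,\ \lambda\le\zeta,\ \lambda\le\zeta']&&\neg\big(\Pos(\lambda)\wedge S(z,w,\zeta)\wedge S(z,w',\zeta')\big).\label{eq:ch3}
\end{align}
Let $\mathcal G_{\rm CH}$ be the regular game with $K=3$ obtained from this system by Lemma \ref{lem:monotone} and section \ref{sec:game}.

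\begin{theorem}\label{thm:ch}
If CH holds, then $\mathcal G_{\rm CH}$ has an exact FNE. If CH fails, it has no $1$-FNE. Hence, if ZFC is consistent, the existence of an $\varepsilon$-FNE of $\mathcal G_{\rm CH}$ is independent of ZFC for every rational $\varepsilon\in[0,1]$.
\end{theorem}
\begin{proof}
All our lemmas are proved in ZFC. So it suffices to show that the guarded system is solvable exactly when CH holds. We follow the argument of \citet{Sier}.

Assume CH, and well-order $I$ so that each set $Y_z=\{w:w\preceq z\}$ is countable. Enumerate $Y_z$ without repetition as $w_1,w_2,\dots$. Put $\zeta_1=1$, and for $l>1$ let $\zeta_l$ be half the distance from $w_l$ to $\{w_1,\dots,w_{l-1}\}$. Let $S$ consist of all the triples $(z,w_l,\zeta_l)$, and let $\Pos=(0,1]$. Two distinct points $w_h$ and $w_l$ are more than $\min(\zeta_h,\zeta_l)$ apart, so \eqref{eq:ch2} and \eqref{eq:ch3} hold. Define $S_1$ by the right side of \eqref{eq:ch1}. The demand holds because any two points are comparable.

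Conversely, take a solution, and let $Y_z=\{w:S(z,w,\zeta)\text{ for some }\zeta\}$. By \eqref{eq:ch3}, the points that have a witness $\zeta\ge1/l$ are more than $1/l$ apart, so there are finitely many of them. By \eqref{eq:ch2}, every witness is positive. Hence $Y_z$ is countable. By the demand and \eqref{eq:ch1}, all $z$ and $w$ satisfy $w\in Y_z$ or $z\in Y_w$. Take $Y\subseteq I$ of cardinality $\aleph_1$. If CH fails, some $z$ lies outside $\bigcup_{w\in Y}Y_w$. Then $Y\subseteq Y_z$, which contradicts the countability of $Y_z$.
\end{proof}

By Remark \ref{rem:robust}, every game with the dynamics and constraints of $\mathcal G_{\rm CH}$ and sufficiently close cost coefficients has a $\frac12$-FNE if and only if CH holds.

\section{Conclusions}\label{sec:end}
For two-player linear quadratic games with box constraints, a strictly convex open-loop potential gives no general test for the existence of pure feedback Nash equilibria. Already at horizon three, separating exact existence from approximate non-existence is as hard as deciding arbitrary existential second-order sentences about the reals. The problem remains undecidable for piecewise affine strategies, and for one explicit game its answer is equivalent to the continuum hypothesis.

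The results concern pure strategies, global deviations and deterministic dynamics. They are stable under small changes of the costs, but they use the exact form of the dynamics. We have not settled horizon two, generic dynamics, or systems with process noise. It would also be useful to find conditions on the differences $d^1_k-d^2_k$ that guarantee a feedback equilibrium beyond the team case.

\end{document}
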